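\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Sharp convergence factors per sweep of the greedy Gauss-Seidel method for linear least squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Summary.}
We improve the convergence theorem of Zhang and Li [arXiv:2004.03692] for the greedy Gauss-Seidel (GGS) method, without changing the method. For a matrix with $n$ columns of equal norm, neither that theorem nor the Gauss-Southwell estimates of Nutini et al.\ can guarantee that $n$ steps reduce the squared error by a factor better than about $1/\ee$. We remove this limit, for arbitrary column norms and uniformly in the dimension. If the normalized Gram matrix is within a small spectral distance $\delta$ of the identity, the worst-case long-run factor per sweep in the energy norm is $\Theta(\delta\ln(1/\delta))$. If only an averaged distance $\Delta$ is small, which allows ill-conditioned matrices, the factor is $\Delta^{2/3}$ up to logarithms. Both upper and lower bounds are proved.

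\medskip
\noindent\textbf{Keywords:} greedy Gauss-Seidel method, Gauss-Southwell rule, convergence factor, linear least squares problem

\section{Introduction}\label{sec1}

Large linear least squares problems are often too expensive for factorization methods. Gauss-Seidel type iterations are a common alternative, since each of their steps changes only one unknown. Their speed depends on the rule that selects the working column.

Leventhal and Lewis \cite{LL} proved linear convergence in expectation for the randomized Gauss-Seidel (RGS) method. Bai and Wu \cite{BW} obtained a better factor by sampling only columns with large residuals. Zhang and Li \cite{ZL} then proposed the greedy Gauss-Seidel (GGS) method, which selects a largest residual entry of the normal equation, and proved that it converges linearly.

The GGS method is coordinate descent with the Gauss-Southwell rule and exact line search. The best general estimate known to us is due to Nutini et al.\ \cite{N15}, with a refinement based on the orthogonality graph in \cite{N16}; see also \cite{GO,FS,MTB}. These estimates multiply worst-case factors of single steps. For $n$ columns of equal norm such a factor is at best about $1-1/n$. Hence they never certify fewer than order $n\ln(1/\varepsilon)$ steps for accuracy $\varepsilon$, although $n$ steps give the exact solution when the columns are orthogonal.

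In this paper, we instead estimate how far the residual must fall before a column is selected again. This gives convergence factors per sweep that do not depend on $n$ and tend to zero as the columns approach orthogonality, in either a spectral or an averaged sense. The gain over the earlier iteration counts is therefore unbounded. The spectral factor is optimal up to a constant, and the averaged factor is optimal up to logarithms.

Some of the ideas are classical. That a greedy rule can do much better over a sweep than its one-step bound suggests is known for Jacobi's eigenvalue method \cite{Sch}. We use Grothendieck's inequality, the Rademacher-Menshov dyadic splitting of a triangular sum, and the Hilbert-type kernels for which this splitting is sharp \cite{KP}. Oswald \cite{Osw} used triangular truncation to obtain a factor $\ln n$ in the analysis of cyclic SOR; see also \cite{OZ}.

Section \ref{sec2} fixes the notation and reviews the existing estimates. The new convergence theorem is proved in Section \ref{sec3}, and Section \ref{sec4} shows that it is sharp.

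\section{Notation and Preliminaries}\label{sec2}

We write $z^{(j)}$ for the $j$th entry of a vector $z$, $A_{(j)}$ for the $j$th column of $A$, and $e_j$ for the $j$th coordinate vector. Further, $\|G\|_{\infty\to1}=\max_{\|z\|_\infty\le1}\|Gz\|_1$. Throughout, $A\in\mathbb R^{m\times n}$ has full column rank, $x_\star$ minimizes $\|b-Ax\|_2$, $H=A^TA$, $D$ is the diagonal part of $H$, and $\|x\|_H=\sqrt{x^THx}$. We assume $x_0\ne x_\star$.

\begin{alg}[The GGS method \cite{ZL}]\label{alg1}
Given $A$, $b$ and $x_0$, for $k=0,1,2,\ldots$ do:
\begin{enumerate}
\item Compute $s_k=A^T(b-Ax_k)$ and $\mathcal R_k=\{j:|s_k^{(j)}|=\|s_k\|_\infty\}$.
\item Choose $j_k\in\mathcal R_k$ with the smallest column norm.
\item Set $x_{k+1}=x_k+s_k^{(j_k)}e_{j_k}/\|A_{(j_k)}\|_2^2$.
\end{enumerate}
\end{alg}

Our results hold for any choice of $j_k\in\mathcal R_k$. Define
\[
W=\operatorname{tr}D^{-1},\qquad \omega_j=\frac1{W\|A_{(j)}\|_2^2},\qquad t_k=\sum_{i<k}\omega_{j_i}.
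\]
The weights $\omega_j$ sum to one, and we call $t_k$ the \emph{number of sweeps} made in $k$ steps. For equal column norms, $t_k=k/n$. If the squared column norms differ by at most a factor $\chi$, then $t_k\ge k/(\chi n)$.

Theorem 1 of \cite{ZL} (for $k\geq1$) and Section 5 of \cite{N15} bound $\|x_{k+1}-x_\star\|_H^2/\|x_k-x_\star\|_H^2$ by
\begin{equation}\label{old}
1-\frac{\lambda_{\min}(H)}{(n-1)|\mathcal R_k|\sum_{j\in\mathcal R_k}\|A_{(j)}\|_2^2}
\qquad\text{and}\qquad
1-\frac{\mu_1}{\|A_{(j_k)}\|_2^2},
\end{equation}
respectively, where $1/\mu_1=\max_{\|s\|_\infty\le1}s^TH^{-1}s\le n/\lambda_{\min}(H)$. The refinement in \cite{N16} takes geometric means of the second factor. Averaging over sign vectors gives $1/\mu_1\ge\operatorname{tr}H^{-1}\ge W$. So both factors are at least $1-\frac n{n-1}\omega_{j_k}$. When $\max_j\omega_j\to0$, their products over $k$ steps are at least $\ee^{-(1+o(1))t_k}$, whatever the matrix is.

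To go below this limit, we use two measures of non-orthogonality:
\[
\delta(A)=\|D^{-1/2}HD^{-1/2}-I\|_2,\qquad \Delta(A)=\frac1W\|H^{-1}-D^{-1}\|_{\infty\to1}.
\]
In Sections \ref{sec2} and \ref{sec3}, $\delta\ge\delta(A)$ and $\Delta\ge\Delta(A)$ are positive numbers. Let $\langle u,v\rangle=\sum_j\omega_ju^{(j)}v^{(j)}$, with norm $\|\cdot\|_\omega$, and put
\[
y_k=D(x_\star-x_k),\qquad c_k=\|s_k\|_\infty,\qquad E_k=\langle s_k,y_k\rangle=\|x_k-x_\star\|_H^2/W.
\]
Then $s_k=(I+F)y_k$, where $F=HD^{-1}-I$ is self-adjoint with norm $\delta(A)$ for this inner product. The definition of $\Delta(A)$ gives
\begin{equation}\label{avg}
\sum_j\omega_j|y_k^{(j)}-s_k^{(j)}|\le\Delta c_k,\qquad\text{and hence}\qquad E_k\le(1+\Delta)c_k^2.
\end{equation}
If $\delta<1$, then $(I+F)^{-1}-I$ has norm at most $\delta/(1-\delta)$, so $\Delta(A)\le\delta/(1-\delta)$. The update formula reads
\begin{equation}\label{step}
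y_{k+1}=y_k-s_k^{(j_k)}e_{j_k},\qquad E_{k+1}=E_k-\omega_{j_k}c_k^2.
\end{equation}
In particular, $c_k\to0$. For a \emph{level} $\sigma>0$, let $k(\sigma)$ be the first index with $c_k\le\sigma$. By (\ref{avg}) and (\ref{step}),
\begin{equation}\label{level}
t_{k(\sigma)}\le E_0/\sigma^2,\qquad E_k\le(1+\Delta)\sigma^2\quad\text{whenever }t_k\ge t_{k(\sigma)}.
\end{equation}

Finally, we need Grothendieck's inequality, whose constant is less than $2$ \cite{Kri}: for a real matrix $G=(g_{ij})$ and vectors $u_i,v_j$ in the unit ball of a Euclidean space,
\begin{equation}\label{groth}
\sum_{i,j}g_{ij}u_i^Tv_j\le2\|G\|_{\infty\to1}.
\end{equation}

\section{Convergence Factors per Sweep of the GGS Method}\label{sec3}

A step sets one residual entry to zero. The same column can be selected again only after this entry has been refilled by other steps, or after all other entries have become small. Since $c_k$ need not be monotone, we group the steps by the first times at which $c_k$ passes given levels.

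Given $\sigma_0>0$, $R>0$ and a positive integer $P$, let $\eta=R/P$, $\sigma_p=\sigma_0\ee^{-p\eta}$ and $k_p=k(\sigma_p)$. For $0\le p<P$, \emph{stage} $p$ consists of the steps $k_p\le k<k_{p+1}$, and may be empty. We have $c_{k_p}\le\sigma_p$, while every step of the stage has $c_k>\ee^{-\eta}\sigma_p$. The $P$ stages form a \emph{window}. If column $j$ is selected $N_j$ times in the window, in the stages $p_1\le\dots\le p_{N_j}$, we call the numbers $\sigma_{p_{i+1}}/\sigma_{p_i}$ its \emph{return ratios} and denote their sum by $X_j$. Put
\[
X=\sum_j\omega_jX_j,\qquad T=\sum_j\omega_jN_j=t_{k_P}-t_{k_0}.
\]
Our aim is to show that $X$ is much smaller than $T$. The next lemma treats one column in one stage.

\begin{lem}\label{lem1}
Let $0\le\eta\le1/5$, $|a|\le1$, $l\ge1$ and $|\gamma_1|,\dots,|\gamma_l|\ge1-\eta$. Put $v=a-\sum_i\gamma_i$ and $Q=\sum_i\gamma_i^2-a^2+v^2$. Then
\[
(l-1)+(1-|a|)+|v|\le\tfrac54Q+\tfrac72\eta l.
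\]
\end{lem}

\begin{proof}
Let $l=1$. By symmetry assume $\gamma_1>0$, and note that $Q=2\gamma_1(\gamma_1-a)$. If $a\le\gamma_1$, then $Q\ge\frac85|v|$ and $1-|a|\le\eta+|v|$, which suffices. If $a>\gamma_1$, the left side is $1-\gamma_1\le\eta$, and $Q\ge-2\eta$, which also suffices.

For $l\ge2$, we have $Q+2\eta l\ge(l-1)+(1-a^2)+v^2$. Multiply by $\frac54$ and use $\frac14(l-1)+v^2\ge|v|$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm1}
For every $b$, every $x_0$ and all $k\ge0$, the iterates of Algorithm \ref{alg1} satisfy the following estimates.
\begin{enumerate}
\item[(a)] Let $q\in(0,1)$ and $\xi=\sqrt{\Delta\ln(1/q)}$ satisfy $\xi^2+2(1-q)\xi\le q$. Then
\[
\|x_k-x_\star\|_H^2\le\ee^2q^{\,t_k-1}\|x_0-x_\star\|_H^2.
\]
The value $q=(\Delta/(1+\Delta))^{1/4}$ is admissible for every $\Delta$.
\item[(b)] There are absolute constants $C,\Delta_0>0$ such that, if $\Delta\le\Delta_0$, then
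\[
\|x_k-x_\star\|_H\le\Big(C\Delta^{2/3}\ln^2\frac1\Delta\Big)^{t_k-2}\|x_0-x_\star\|_H.
\]
\item[(c)] If $\delta\le1/40$, then
\[
\|x_k-x_\star\|_H\le5\Big(10\,\delta\ln\frac1\delta\Big)^{t_k-1}\|x_0-x_\star\|_H.
\]
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a)]
Let $\Gamma=\ln(1/q)$, $\nu=(1-q)/\xi$ and $\alpha=q+(1+\nu)\Delta$. Define $\phi(v)=v^2$ for $0\le v\le1$ and $\phi(v)=1-\nu(v-1)$ for $v\ge1$, and
\[
h(z)=2\int_0^{|z|}(\phi(v)-q)_+\frac{dv}v,\qquad V(k,\sigma)=\frac{E_k}{\sigma^2}-\sum_j\omega_jh(y_k^{(j)}/\sigma).
\]
Integration and the hypothesis on $q$ give
\[
0\le h\le1-q-q\Gamma+(1-q)\xi\le1-\alpha\Gamma.
\]
Also $h(z)\le\min(z^2,1)$. A step changes only one entry of $y_k$, so (\ref{step}) yields
\begin{equation}\label{a1}
V(k+1,\sigma)\le V(k,\sigma)-\alpha\Gamma\omega_{j_k}\qquad\text{if }c_k\ge\sigma.
\end{equation}
For $|u|\le1$, considering $|z|\le1$ and $|z|>1$ separately shows that
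\[
\min(z^2,1)-|z-u|\le uz\le\phi(|z|)+(1+\nu)|z-u|.
\]
Take $u=s_k^{(j)}/\sigma$ and $z=y_k^{(j)}/\sigma$, and use (\ref{avg}) and $zh'(z)\ge2(\phi(|z|)-q)$. We get
\begin{equation}\label{a2}
V(k,\sigma)\ge-\Delta\quad\text{and}\quad-\sigma\,\partial_\sigma V(k,\sigma)\le2\alpha\qquad\text{if }c_k\le\sigma.
\end{equation}

Let $\bar\sigma^2=E_0/\alpha$ and $0<\sigma\le\bar\sigma$. Pass from $(0,\bar\sigma)$ to $(k(\sigma),\sigma)$ by making step $i$ at the level $\min(\bar\sigma,c_0,\dots,c_i)$ and finally lowering the level to $\sigma$. Then (\ref{a1}) applies to every step, and (\ref{a2}) applies whenever the level is lowered. Thus
\[
-\Delta\le V(k(\sigma),\sigma)\le\alpha-\alpha\Gamma t_{k(\sigma)}+2\alpha\ln(\bar\sigma/\sigma),
\]
and so $\Gamma t_{k(\sigma)}\le2+\ln(\bar\sigma^2/\sigma^2)$. If $\Gamma t_k\ge2$, take $\sigma^2=\ee^2q^{t_k}\bar\sigma^2$. The claim then follows from (\ref{level}) and $\alpha\ge q(1+\Delta)$. If $\Gamma t_k<2$, it follows from $E_k\le E_0$.

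If $q^4=\Delta/(1+\Delta)$, the inequality $\ln(1/x)\le(1-x)/\sqrt x$ at $x=q^4$ gives $\xi\le q/2$. Hence this $q$ is admissible.
\end{proof}

\begin{proof}[Proof of (b)]
Consider any window with $\eta\le1/10$, and set
\[
\beta_j=\Big(\sum_{p=0}^P\sigma_p^{-2}\big|y_{k_p}^{(j)}-s_{k_p}^{(j)}\big|^2\Big)^{1/2},\qquad\bar\beta=\sum_j\omega_j\beta_j.
\]
Apply (\ref{groth}) to $G=(H^{-1}-D^{-1})/W$ and $v_j=(P+1)^{-1/2}(s_{k_p}^{(j)}/\sigma_p)_{p=0}^P$, and maximize over the $u_i$. This gives $\bar\beta\le2\Delta\sqrt{P+1}$.

Call column $j$ \emph{good} if $\beta_j\le1/20$. For a good column define
\[
g_j=\sum_{p<P}\sigma_p^{-2}\Big(\sum_{k_p\le k<k_{p+1},\ j_k=j}c_k^2\;-\big(y_{k_p}^{(j)}\big)^2+\big(y_{k_{p+1}}^{(j)}\big)^2\Big).
\]
For the other columns, define $g_j$ in the same way but without the two terms containing $y$. We estimate $\sum_j\omega_jg_j$ from both sides.

Let $j$ be good. In each stage $p$ that selects $j$, divide $y_{k_p}^{(j)}$ and the values $s_k^{(j)}$ at the selections by $(1+\beta_j)\sigma_p$. The quotients can serve as $a$ and $\gamma_i$ in Lemma \ref{lem1}, with $\eta+\beta_j$ in place of $\eta$. The return ratios inside the stage sum to $l-1$. If $p'>p$ is the next stage that selects $j$, and $a'$ is its value of $a$, then $\sigma_{p'}a'=\sigma_pv$, because $y^{(j)}$ does not change in between. Hence $\sigma_{p'}/\sigma_p\le(1-|a'|)+|v|$. Summing Lemma \ref{lem1} over the stages gives
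\[
X_j\le\frac{5g_j}{4(1+\beta_j)^2}+\frac72(\eta+\beta_j)N_j,\qquad\text{so}\qquad g_j\ge\frac45X_j-4(\eta+\beta_j)N_j.
\]
Summing $1\le x+\ln(1/x)$ over the return ratios $x$ gives $N_j\le1+R+X_j$. Therefore
\begin{equation}\label{b1}
g_j\ge\tfrac35X_j-4\eta N_j-4(1+R)\beta_j.
\end{equation}
This also holds if $j$ is not good, since then $g_j\ge\ee^{-2\eta}N_j\ge\frac35X_j$.

On the other hand, let $Z_p=\sigma_p^{-2}\big(E_{k_p}-\sum_{j\text{ good}}\omega_j(y_{k_p}^{(j)})^2\big)$. A good column contributes at most $\omega_j(1+\beta_j)\beta_j$ to $|Z_p|$. Any other column contributes at most $\omega_j(1+\beta_j)\le21\omega_j\beta_j$. Thus $|Z_p|\le21\bar\beta$, and by (\ref{step}),
\[
\sum_j\omega_jg_j=\sum_{p<P}(Z_p-\ee^{-2\eta}Z_{p+1})=Z_0-Z_P+(1-\ee^{-2\eta})\sum_{p=1}^PZ_p\le42(1+R)\bar\beta.
\]
Together with (\ref{b1}), this yields
\begin{equation}\label{b2}
X\le7\eta T+160(1+R)\Delta\sqrt{P+1}.
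\end{equation}

Now let $L=\ln(1/\Delta)$, $P=\lceil\Delta^{-2/3}\rceil$ and $\ee^{-R}=650L(L+1)\Delta^{2/3}$. For small $\Delta$ we have $1\le R\le L$ and $\eta\le L\Delta^{2/3}\le1/10$. Then (\ref{b2}) gives $X\le650L\Delta^{2/3}\max(T,1)$. Every return ratio is at least $\ee^{-R}$, so
\[
T\le1+\ee^RX\le1+\frac{\max(T,1)}{L+1},\qquad\text{which implies}\qquad T\le1+\frac1L.
\]

By (\ref{level}), the level $\sqrt{LE_0}$ is reached within $1/L$ sweeps. Starting there, $i$ consecutive windows are completed within $(i+1)(1+1/L)-1$ sweeps in total. If $t_k\ge2$, the number of windows completed by step $k$ is therefore at least $t_k-1-(t_k+1)/L$. Using (\ref{level}) again, we get
\[
\sqrt{E_k/E_0}\le\sqrt{2L}\,\ee^{t_k+1}\ee^{-R(t_k-1)}=\ee^2\sqrt{2L}\,(\ee^{1-R})^{t_k-1}\le(\ee^{1-R})^{t_k-2}
\]
for small $\Delta$. This proves (b) for $t_k\ge2$. For $t_k<2$ it follows from $E_k\le E_0$, once $\Delta_0$ is so small that the base in (b) is below one.
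\end{proof}

\begin{proof}[Proof of (c)]
Let $L=\ln(1/\delta)$, $\rho=10\delta L<1$, $\ell=\ln(1/\rho)\le L$ and $\lambda=1-\delta$. Fix $\theta\ge1/2$. Consider the window with $\sigma_0=\ee^{\ell+1}\sqrt{E_0}$ and $R=\theta+\ell+1$, where $P$ is the least power of two such that $\eta\le\delta$. Then $\sigma_P=\ee^{-\theta}\sqrt{E_0}$. We claim that
\begin{equation}\label{claim}
T\le R/\ell.
\end{equation}
Suppose not. Then $P<2R/\delta<2LT/\delta$. We first deduce that $X\le\rho T$.

For an interval $J=[p,p')$ of stages, put $d_J=y_{k_p}-y_{k_{p'}}$, $T_J=t_{k_{p'}}-t_{k_p}$ and $m_J=\min(1,T_J)$. For a single stage we write $d_p$ and $T_p$. The columns selected in $J$ have total weight at most $m_J$, and
\begin{equation}\label{c1}
0\le E_{k_p}-E_{k_{p'}}=2\langle s_{k_p},d_J\rangle-\|d_J\|_\omega^2-\langle d_J,Fd_J\rangle.
\end{equation}
Since $\langle s_{k_p},d_J\rangle\le\sigma_p\sqrt{m_J}\|d_J\|_\omega$, it follows that
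\begin{equation}\label{c2}
\|d_J\|_\omega\le2\sigma_p\sqrt{m_J}/\lambda.
\end{equation}

For a column $j$ selected in stage $p$, apply Lemma \ref{lem1} with $a=s_{k_p}^{(j)}/\sigma_p$, taking as $\gamma_i$ the values $s_k^{(j)}/\sigma_p$ at the selections. Then $v=(s_{k_p}^{(j)}-d_p^{(j)})/\sigma_p$. By (\ref{step}), (\ref{c1}) and (\ref{c2}), the sum of $\omega_jQ$ over these columns is
\[
-\langle d_p,Fd_p\rangle/\sigma_p^2\le4\delta T_p/\lambda^2.
\]
Let $p'>p$ be the next stage that selects $j$, if there is one, and let $a'$ be its value of $a$. Then $\sigma_{p'}a'=\sigma_pv-\sum_{i=p}^{p'-1}(Fd_i)^{(j)}$, so
\[
\frac{\sigma_{p'}}{\sigma_p}\le(1-|a'|)+|v|+\sum_{i=p}^{p'-1}w_i^{(j)}(Fd_i)^{(j)},
\]
where $w_i^{(j)}=\pm1/\sigma_p$ with one suitable sign for all $p\le i<p'$. Set all remaining entries of $w_{-1},w_0,\dots,w_{P-1}$ to zero. Summing over all return ratios, we obtain
\begin{equation}\label{c3}
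X\le\Big(\frac5{\lambda^2}+\frac72\Big)\delta T+Y,\qquad Y=\sum_{i<P}\langle w_i,Fd_i\rangle.
\end{equation}

To bound $Y$, put $u_p=w_p-w_{p-1}$ and $u_J=\sum_{p\in J}u_p$. Each pair $p<i$ is separated by the left and right halves $J^-,J^+$ of exactly one dyadic interval $J\subseteq[0,P)$. Hence
\[
Y=\sum_p\langle u_p,Fd_p\rangle+\sum_J\langle u_{J^-},Fd_{J^+}\rangle.
\]
The vector $u_p$ is supported on the columns selected in stage $p$, and $\|w_p\|_\infty\le1/\sigma_p$. By (\ref{c2}), the first sum is at most $4\delta T/\lambda$. If $J^+$ begins with stage $p$, telescoping gives $\|u_{J^-}\|_\omega\le2\sqrt{m_{J^-}}/\sigma_p$. So the term of $J$ is at most
\[
\frac{4\delta}\lambda\sqrt{m_{J^-}m_{J^+}}\le\frac{4\delta}\lambda\min(T_J/2,1).
\]
The intervals of length $2^i$ thus contribute at most $(4\delta/\lambda)\min(T/2,P2^{-i})$. Let $i_0=\lceil\log_2(2L/\delta)\rceil$. Then $i_0\le2+2L$ and $P2^{-i_0}\le T$, and therefore
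\[
Y\le\frac{4\delta}\lambda\Big(T+\frac{i_0T}2+T\Big)\le\frac{4\delta}\lambda(3+L)T.
\]
As $\lambda\ge0.975$ and $L>3.68$, (\ref{c3}) gives $X\le(21.1+4.11L)\delta T\le\rho T$.

Let $\Sigma$ be the sum of $\omega_j\ln(1/x)$ over all columns $j$ and their return ratios $x$. These ratios have total weight at least $T-1$, and $\ln(1/x)\ge\ell+1-x/\rho$. Hence
\[
\Sigma\ge(\ell+1)(T-1)-T=\ell T-\ell-1>\theta.
\]
On the other hand, let $\hat c_j$ be the value of $c_k$ at the first selection of $j$ in the window. The logarithms belonging to $j$ telescope to at most
\[
\ln(\hat c_j/\sigma_P)\le\theta-\frac12+\frac{\hat c_j^2}{2E_0}.
\]
By (\ref{step}), $\sum_j\omega_j\hat c_j^2\le E_0$, where the sum is over the selected columns. So $\Sigma\le\theta$. This contradiction proves (\ref{claim}).

By (\ref{level}), $t_{k_0}\le\ee^{-2\ell-2}\le0.1/\ell$. Thus $t_{k_P}\le1+(\theta+1.1)/\ell$. Given $k$, take $\theta=\ell(t_k-1)-1.1$. If $\theta\ge1/2$, then (\ref{level}) with $\Delta=\delta/\lambda$ gives $E_k\le\ee^{-2\theta}E_0/\lambda$. Otherwise $E_k\le E_0\le\ee^{1-2\theta}E_0$. In both cases $\sqrt{E_k/E_0}\le\ee^{1.6}\rho^{t_k-1}\le5\rho^{t_k-1}$.
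\end{proof}

\begin{rmk}
For every matrix, part (a) gives accuracy $\varepsilon\le1/2$ within
\[
O\Big(1+\frac{\ln(1/\varepsilon)}{\ln(1+1/\Delta)}\Big)
\]
sweeps. It admits a factor $q<1/\ee$ already for $\Delta\le0.05$. For large $\Delta$ we claim no improvement over (\ref{old}). In that range (\ref{old}) gives $\ee^{-t_k/(1+\Delta)}$, and by Theorem \ref{thm2}(a) this exponent is optimal up to a constant in the worst case.
\end{rmk}

\begin{rmk}
A small $\Delta(A)$ does not require good conditioning. Take unit columns that are pairwise orthogonal, except for one pair with inner product $1-n^{-1/2}$. Then $\Delta(A)\le2n^{-1/2}$, while $\delta(A)\to1$ and the condition number is unbounded as $n\to\infty$.
\end{rmk}

\begin{rmk}
Let $A$ have independent standard normal entries and let $x_0=0$, as in the experiments of \cite{ZL}. With probability at least $1-2\ee^{-n/2}$, all singular values lie in $[\sqrt m-2\sqrt n,\sqrt m+2\sqrt n]$ \cite[Theorem II.13]{DS}, and then so do all column norms. As $m/n\to\infty$, we get $\delta(A)=O(\sqrt{n/m})$ and $t_k\ge(1-o(1))k/n$. By (c), $\|x_k-x_\star\|_2^2\le\varepsilon\|x_\star\|_2^2$ as soon as
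\[
k\ge(1+o(1))\,n\Big(1+\frac{\ln(1/\varepsilon)}{\ln(m/n)}\Big).
\]
The estimates (\ref{old}) require order $n\ln(1/\varepsilon)$ steps. The RGS method with uniform sampling does need that many for accuracy $\varepsilon$ in expectation, since it leaves each unknown untouched with probability $(1-1/n)^k$. Our constants are not optimized, and the ratios $m/n\le100$ tested in \cite{ZL} are too small for (c) to apply. The iteration counts reported there do tend to fall as $m$ grows.
\end{rmk}

\section{Worst-Case Examples}\label{sec4}

In this section, we construct problems on which the GGS iterates are known exactly. We say that a matrix \emph{attains the factor} $\rho$ if, for some $x_0\ne x_\star$,
\[
\|x_k-x_\star\|_H=\rho^{t_k}\|x_0-x_\star\|_H\qquad\text{for all }k\ge0.
\]
The two main examples use circulant matrices, whose indices are taken modulo $n$.

\begin{lem}\label{lem2}
Let $H=(f(j-i))_{i,j}$ be a real symmetric positive definite circulant matrix of order $n$ with $f(0)=1$. Let $0<r<1$ and $z=\ii r$, where $\ii^2=-1$. Suppose that
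\begin{equation}\label{char}
z^n+\sum_{h=1}^{n-1}f(h)z^h=0
\end{equation}
and
\begin{equation}\label{order}
\sum_{h=1}^l|f(h)|<1-r^l,\qquad1\le l<n.
\end{equation}
Put $\zeta=(1-\ii)/(1-z^n)$, and define $\tilde y_k^{(k+h)}=\operatorname{Re}(\zeta z^{k+h})$ for $0\le h<n$. If $x_\star-x_0=\tilde y_0$, then $x_\star-x_k=\tilde y_k$, $c_k=r^k$ and $E_k=r^{2k}E_0$ for all $k$.
\end{lem}

\begin{proof}
We have $\tilde y_k-\tilde y_{k+1}=\gamma_ke_k$ with $\gamma_k=\operatorname{Re}((1-\ii)z^k)=\pm r^k$. By (\ref{char}), $(H\tilde y_{k+1})^{(k)}=0$, so $(H\tilde y_k)^{(k)}=\gamma_k$. For $1\le l<n$, it follows that
\[
(H\tilde y_k)^{(k+l)}=\gamma_{k+l}+\sum_{h=1}^lf(h)\gamma_{k+l-h},
\]
which has modulus less than $r^k$ by (\ref{order}). Hence the GGS step at $\tilde y_k$ selects column $k$ and produces $\tilde y_{k+1}$. Finally, $E_k=\frac1n\sum_{i\ge k}r^{2i}$ by (\ref{step}).
\end{proof}

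\begin{thm}\label{thm2}
There is an absolute constant $c>0$ such that the following statements hold.
\begin{enumerate}
\item[(a)] For every $\Delta>0$, some matrix with $\Delta(A)=\Delta$ attains the factor $(\Delta/(1+\Delta))^2$.
\item[(b)] For every sufficiently small $\Delta>0$, some matrix with $\Delta(A)\le\Delta$ attains a factor of at least $c\,\Delta^{2/3}(\ln(1/\Delta))^{-1/3}$.
\item[(c)] For every sufficiently small $\delta>0$, some matrix with unit columns and $\delta(A)\le\delta$ attains the factor $\frac1{20}\delta\ln(1/\delta)$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a)]
Take two unit columns with inner product $-r$, where $r=\Delta/(1+\Delta)$. Then $\Delta(A)=r/(1-r)=\Delta$. Starting from $s_0=(1,0)^T$, the method alternates between the columns with $c_k=r^k$ and $t_k=k/2$.
\end{proof}

\begin{proof}[Proof of (b)]
We first build a circulant example, and then append columns that are never selected but make $\Delta(A)$ small. Let $N$ be large and even, and put
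\[
n=N^3+1,\qquad r^n=\frac1{8\pi N^2},\qquad\psi=\frac\pi2+\frac{2\pi}N.
\]
Then $z^n=\ii r^n$ and $1-r\sim2N^{-3}\ln N$. Define a circulant matrix $K$ by
\[
(Ky)^{(j)}=N^{-2}\sum_{l=0}^{N-1}\cos(l\psi)\,y^{(j+l)}.
\]
Clearly $\|K\|_2\le1/N$. The entries of $K^TK$ at cyclic distance $h$ vanish for $h\ge N$. For $0\le h<N$ they equal
\[
g(h)=N^{-4}\sum_{l=0}^{N-1-h}\cos(l\psi)\cos((l+h)\psi)=N^{-4}\Big(\frac{N-h}2\cos(h\psi)+O(1)\Big).
\]
We have $\ii^h\cos(h\psi)=(w_1^h+w_2^h)/2$, where $w_1=\ee^{-2\pi\ii/N}$ and $w_2=-\ee^{2\pi\ii/N}$ are $N$th roots of unity different from $1$. Any such root $w$ satisfies $\sum_{h=1}^{N-1}(N-h)w^h=Nw/(1-w)$. Therefore
\begin{equation}\label{sums}
\sum_{l=0}^{N-1}\ii^l\cos(l\psi)=0,\qquad\sum_{h=1}^{N-1}g(h)\ii^h=-\frac{\ii}{8\pi N^2}+O(N^{-3}).
\end{equation}

Note that $\sum_h|g(h)|=O(N^{-2})$ and $|z^h-\ii^h|=O(N^{-2}\ln N)$ for $h<N$. By (\ref{sums}), the left side of (\ref{char}) for the matrix $(1-g(0))I+K^TK$ is $O(N^{-3})$. Adding real numbers $a_1$ and $a_2$ to the entries at cyclic distances $1$ and $2$ changes it by
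\[
a_1(z+z^{n-1})+a_2(z^2+z^{n-2}).
\]
The two coefficients tend to $\ii$ and $-1$, so (\ref{char}) holds for some $a_1,a_2=O(N^{-3})$. We obtain a symmetric circulant matrix $H_0=S+K^TK$ with unit diagonal and $\|S-I\|_2=O(N^{-3})$. It also satisfies (\ref{order}), because for large $N$
\[
\sum_{h=1}^l|f(h)|=O(\min(l,N)N^{-3}),\qquad1-r^l\ge\min(l,N)N^{-3}\ln N.
\]
Let $\tilde y_k$ be the vectors of Lemma \ref{lem2} for $H_0$. Their entries have modulus at most $2r^k$.

For $k\le j\le k+n-N$, the first identity in (\ref{sums}) gives $|(K\tilde y_k)^{(j)}|\le2(1-r)r^k$. The other $N-1$ entries of $K\tilde y_k$ have modulus at most $2r^k/N$. Thus $\|K\tilde y_k\|_2^2\le5r^{2k}/N$. The sequence $\tilde y_k/r^k$ has period $4n$. A coordinate of a uniformly random unit vector in $\mathbb R^n$ exceeds $\tau$ in modulus with probability at most $2\ee^{-n\tau^2/2}$. Taking $\tau^2=6\ln n/n$ and a union bound over $4n^2$ events, we find an orthogonal matrix $U$ such that
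\[
\|UK\tilde y_k\|_\infty^2\le\frac{30\ln n}{nN}\,r^{2k}\qquad\text{for all }k.
\]
Now take the matrix of order $2n$ and the initial error
\[
A=\begin{pmatrix}S^{1/2}&0\\UK&\kappa I\end{pmatrix},\qquad\kappa^2=\frac{nN}{31\ln n},\qquad x_\star-x_0=\begin{pmatrix}\tilde y_0\\0\end{pmatrix}.
\]
At the error $(\tilde y_k,0)$, the residual of the normal equation is $(H_0\tilde y_k,\kappa UK\tilde y_k)$. Its last $n$ entries have modulus less than $r^k$. So the method follows the iterates of Lemma \ref{lem2}, with $t_k=k/W$ and $W=n(1+\kappa^{-2})$. The factor attained is $r^W\sim1/(8\pi N^2)$.

With $B=UK/\kappa$, block inversion gives
\[
H^{-1}-D^{-1}=\begin{pmatrix}S^{-1}-I&-S^{-1}B^T\\-BS^{-1}&BS^{-1}B^T\end{pmatrix}.
\]
Since $\|B\|_2=O(N^{-3}\sqrt{\ln N})$, we get
\[
\Delta(A)\le\frac{2n}W\|H^{-1}-D^{-1}\|_2\le C'N^{-3}\sqrt{\ln N}
\]
with an absolute constant $C'$. Choosing the least even $N$ for which the right side is at most $\Delta$ proves (b).
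\end{proof}

\begin{proof}[Proof of (c)]
Let $L=\ln(1/\delta)$ and $M=\delta^{-1/2}$. Let $n$ be the least integer with $n\ge\delta^{-2/3}$ and $n\equiv3\pmod4$, and let $r^n=\delta L/20$. As $\delta\to0$, we have $1-r\sim L\delta^{2/3}$ and $r^M\to1$. Hence
\[
G_\pm:=\sum_{h\le M,\ h\text{ odd}}\frac{r^{\pm h}}h\sim\frac L4,\qquad\tau:=\frac{r^n}{G_+-r^{2n-4}G_-}\sim\frac\delta5.
\]
Put $a_h=\tau/h$ for odd $h\le M$, $a_{n-2}=-\tau G_-r^{n-2}$, and $a_h=0$ for the other odd $h<n$. Then
\[
\sum_ha_hr^h=r^n,\qquad\sum_ha_hr^{-h}=0,\qquad a_{n-2}=O(\delta^2L^2).
\]
Define a circulant matrix $H$ by $f(0)=1$ and $f(h)=f(n-h)=(-1)^{(h-1)/2}a_h$ for odd $h<n$. Since $z^n=-\ii r^n$, the left side of (\ref{char}) is
\[
-\ii r^n+\ii\sum_ha_hr^h-\ii z^n\sum_ha_hr^{-h}=0.
\]
Also $\sum_{h=1}^{n-1}|f(h)|=O(\delta L)<1-r$, so (\ref{order}) holds.

Every eigenvalue of $H-I$ has the form $2\sum_ha_h\sin(h\varphi)$ with $\varphi$ real. We claim that
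\[
\Big|\sum_{h\le M,\ h\text{ odd}}\frac{\sin(h\varphi)}h\Big|\le2.
\]
This is clear if $\sin\varphi=0$. Otherwise let $u=1/|\sin\varphi|$. There are at most $u$ terms with $h<u$, each of modulus at most $1/u$. Sums of $\sin(h\varphi)$ over consecutive odd $h$ have modulus at most $u$, so by Abel summation the terms with $h\ge u$ contribute at most $1$. This proves the claim.

Consequently $\|H-I\|_2\le4\tau+2|a_{n-2}|\le\delta$ for small $\delta$. By Lemma \ref{lem2}, $A=H^{1/2}$ attains the factor $r^n=\delta L/20$.
\end{proof}

Theorems \ref{thm1} and \ref{thm2} together show that, for small $\delta$, the worst-case long-run factor per sweep of the GGS method lies between $\frac1{20}\delta\ln(1/\delta)$ and $10\,\delta\ln(1/\delta)$. Under the weaker condition $\Delta(A)\le\Delta$, it is $\Delta^{2/3+o(1)}$ as $\Delta\to0$.

\end{document}
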